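# Dual Cone Gradient Descent Imposes Hard Boundary Conditions: Optimal Rates and Wrong Solutions in Physics-Informed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-free optimizers for physics-informed neural networks (PINNs) are known to approach Pareto-stationary points. This does not say whether they solve the differential equation. We show that they turn the boundary penalty into a hard constraint, and we determine the consequences for elliptic problems. For non-convex losses whose boundary term satisfies the Polyak–Łojasiewicz inequality, we find an invariant region of the center variant of Dual Cone Gradient Descent (DCGD). In this region, every iterate is close to an exact minimizer of the boundary loss. For randomly initialized spline networks, we deduce that this method solves the Poisson and Helmholtz problems *if and only if* the solution belongs to $H^2$. In that case it attains the optimal rate, which gradient descent with any fixed loss weight misses. Otherwise it converges to a wrong function, which we identify. The failure extends to the whole dual cone framework. On the L-shaped domain, for a wide sine network with zero initial output weights and all layers trained, gradient descent converges polynomially fast. Every conflict-free method converges at best logarithmically, over a horizon that grows with the width.

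## 1 Introduction

A physics-informed neural network [1] approximates the solution of a partial differential equation (PDE) by reducing a residual loss and a boundary loss. The two gradients often differ greatly in size and point against each other, so a gradient step on the sum can raise one of the losses. Hwang and Lim [2] call this *adverse training* and regard it as a cause of failure. Their remedy, Dual Cone Gradient Descent (DCGD), moves only along directions that conflict with neither gradient. Its center variant is very accurate on standard benchmarks.

The available theory does not explain this accuracy. It guarantees Pareto stationarity, which every network that satisfies the boundary condition already has. The same guarantee holds for the multiple-gradient descent algorithm (MGDA) [3]. Yet on the Helmholtz benchmark of [2], MGDA has relative error 0.759 and DCGD (Center) has 0.0029. Does dual cone training reach the solution of the PDE, and is it better than gradient descent on a weighted sum?

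In this paper, we answer both questions for model elliptic problems. We first show that, when the residual dominates at initialization, DCGD (Center) minimizes the residual loss *subject to* minimal boundary loss, while MGDA stalls (Theorem 4.1 and Proposition 4.2). For spline networks, this gives a dichotomy. DCGD (Center) is quasi-optimal when the solution is in $H^2$ and has a wrong limit otherwise (Theorem 5.1). A fixed weight gives the right limit, but at a worse rate (Theorem 5.2). Finally, we prove an exponential separation between gradient descent and all conflict-free methods on a wide, fully trained network (Theorem 5.3). For singular solutions, adverse training can therefore be necessary.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(\Omega)$ norm, and $\|\cdot\|_\partial$ for the $L^2(\partial\Omega)$ norm. Positive constants $c,C$ may change from line to line and never depend on the size of the network. We write $x\asymp y$ when $cy\le x\le Cy$.

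**Related Works.** Conflict-free methods include MGDA [3], two-loss PCGrad [4], DCGD [2], ConFIG [5], and Jacobian descent [6]. Hu, Ho and Yu [7] prove convergence to Pareto stationarity for all non-conflicting directions in the convex hull of the gradients. These works do not bound the distance to the solution of a PDE. The tendency of MGDA to slow down when one gradient is small is noted in [6].

The static effects behind our results are known. An $L^2$ boundary penalty controls the error only in $H^{1/2}$, whereas exact boundary values give $H^2$ control on regular domains [8, 9]. The boundary weight $h^{-3}$ in least-squares methods goes back to Bramble and Schatz [10], and resolution-dependent weights for PINNs are studied in [11]. On a non-convex polygon, the Laplacian does not map $H^2\cap H^1_0$ onto $L^2$, and dual singular functions detect the defect [12]. Corner singularities have motivated enriched PINNs [13]. Our contribution is to show that the optimizer produces these effects on its own, with no constraint or weight specified. We also use the standard linearization of wide networks [14] and random Fourier approximation [15].

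**Physics-Informed Neural Networks.** Consider $\mathcal Nu=f$ in a bounded domain $\Omega\subset\mathbb R^d$, with $u=g$ on $\partial\Omega$ and solution $u^*$. For a network $u_\theta$, we use the population losses

$$
\mathcal L_r(\theta)=\tfrac12\|\mathcal Nu_\theta-f\|^2,\qquad \mathcal L_b(\theta)=\tfrac12\|u_\theta-g\|_\partial^2,\qquad \mathcal L=\mathcal L_r+\mathcal L_b .
$$

**Definition 2.1** (Conflict-free method). An iteration $\theta_{t+1}=\theta_t-\lambda_t\xi_t$ with $\lambda_t>0$ is *conflict-free* if, at $\theta_t$,

$$
\langle\xi_t,\nabla\mathcal L_r\rangle\ge0,\qquad \langle\xi_t,\nabla\mathcal L_b\rangle\ge0,\qquad |\xi_t|^2\le2\langle\xi_t,\nabla\mathcal L\rangle . \tag{1}
$$

The first two conditions place $\xi_t$ in the dual cone. The third is condition (i) of the convergence theorem of [2, Theorem 4.5]. The definition covers all three variants of DCGD, as well as MGDA and PCGrad.

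Write $a=\nabla\mathcal L_r$ and $b=\nabla\mathcal L_b$. DCGD (Center) projects $a+b$ onto the angle bisector of $a$ and $b$, which gives

$$
\xi=\frac{|a|+|b|}{2}\left(\frac a{|a|}+\frac b{|b|}\right). \tag{2}
$$

If $a=0$ or $b=0$, we set $\xi=a+b$. We run the method without a stopping test. For two losses, (2) is also the ConFIG update [5]. Up to a factor of two, it is the gradient-norm balancing of [16] without the moving average.

## 3 Issues with Conflict-Free Training of PINNs

A conflict-free step can raise the boundary loss only through discretization error. The total increase is therefore limited.

**Lemma 3.1.** Suppose that $\nabla\mathcal L$ is $L$-Lipschitz and $\nabla\mathcal L_b$ is $\ell$-Lipschitz on a convex set containing $\theta_0,\dots,\theta_t$. For a conflict-free method with $\lambda_s\le1/(2L)$, the total loss is nonincreasing, and

$$
\sum_{s<t}\lambda_s|\xi_s|^2\le4\mathcal L(\theta_0),\qquad \mathcal L_b(\theta_t)\le\mathcal L_b(\theta_0)+\frac\ell L\,\mathcal L(\theta_0).
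$$

The monotonicity and the first bound use only the third condition in (1).

The following heuristic shows why this matters. If a network treats all frequencies up to $K$ alike, then $\ell/L\asymp K^{-3}$ for a second-order equation. This is the boundary accuracy that an $H^2$ error estimate requires. However, smoothing a corner singularity $r^{2/3}$ at scale $1/K$, while keeping the residual small, costs a boundary loss of order $K^{-7/3}$. This exceeds the permitted increase, and refining the network widens the gap. The next two sections make both effects rigorous.

## 4 The Point Selected by DCGD (Center)

Lemma 3.1 is useful only when the initial losses are small. For the center rule, there is a stronger bound in terms of the *current* residual. It requires no convexity. The proofs for Sections 3 and 4 are in Appendix A.

Put $F=\mathcal L_r\ge 0$ and $G=\mathcal L_b-\inf\mathcal L_b$. Assume that, for some $0<\mu\le\ell\le\Lambda$,

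$$
\nabla F\text{ is }\Lambda\text{-Lipschitz},\qquad \nabla G\text{ is }\ell\text{-Lipschitz},\qquad |\nabla G|^2\ge2\mu G. \tag{3}
$$

Nothing else about the losses is used in this section, so they may also be empirical losses. The last inequality then holds, for example, if some parameters enter the network through fixed linear features that can fit arbitrary values at the boundary sample points.

**Theorem 4.1.** Assume (3) and let $0<\epsilon\le1/8$. Suppose that

$$
\frac{G(\theta_0)}\mu\le\epsilon^2\frac{F(\theta_0)}\Lambda,\qquad 0<\lambda\le\frac{\epsilon\mu}{4\ell\Lambda}. \tag{4}
$$

Then DCGD (Center) with learning rate $\lambda$ has the following properties.

1. $G(\theta_t)/\mu\le\epsilon^2F(\theta_t)/\Lambda$ for all $t$.
2. For each $t$ there is a global minimizer $\theta_t'$ of $\mathcal L_b$ such that
$$|\theta_t'-\theta_t|\le\epsilon\sqrt{2F(\theta_t)/\Lambda},\qquad \big|\sqrt{F(\theta_t')}-\sqrt{F(\theta_t)}\big|\le\epsilon\sqrt{F(\theta_t)}.$$
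3. There are multipliers $\omega_t>0$ such that $\sum_t|\nabla F(\theta_t)+\omega_t\nabla G(\theta_t)|^2\le8\mathcal L(\theta_0)/\lambda$.

Thus the iterates are nearly feasible, and asymptotically stationary, for the problem of minimizing $\mathcal L_r$ over the minimizers of $\mathcal L_b$. The condition on $\theta_0$ is a form of the gradient domination observed in [2]. It holds whenever $|a|/|b|\ge\Lambda/(\epsilon\mu)$ at $\theta_0$.

Membership in the dual cone does not by itself produce this behavior.

**Proposition 4.2.** Under (3) and (4), MGDA satisfies $F(\theta_t)\ge(1-5\epsilon)F(\theta_0)$ for all $t$.

## 5 Convergence Analysis for Elliptic Equations

The proofs for this section are in Appendices B and C.

### 5.1 When DCGD (Center) solves the equation

Let $\Omega\subset\mathbb R^d$ be a Lipschitz domain whose closure is a finite union of unit cubes with integer vertices. Let $\mathcal N=\Delta+k^2$, where $k^2\ge0$ is not a Dirichlet eigenvalue of $-\Delta$. Take $f\in L^2(\Omega)$ and $g\in H^2(\Omega)$, and let $u^*\in g+H_0^1$ be the weak solution.

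Let $\mathsf B$ be the centered cubic B-spline, which is a combination of five $\mathrm{ReLU}^3$ units. For $h=1/N$ with an integer $N\ge4$, define the spline network

$$
u_\theta(x)=h^{-d/2}\sum_j\theta_j\prod_{i=1}^d\mathsf B(x_i/h-j_i).
$$

The sum runs over those $j\in\mathbb Z^d$ whose feature does not vanish identically on $\Omega$. Let $V_h$ be the space of these functions, and put

$$
E_h(z)=\min_{v\in V_h}\|z-v\|_{H^2},\qquad X=H^2\cap H_0^1,\qquad \tilde u=\operatorname*{arg\,min}_{v\in g+X}\|\mathcal Nv-f\| .
$$

The function $\tilde u$ exists and is unique by Lemma B.1(d). It equals $u^*$ if and only if $u^*\in H^2$.

**Theorem 5.1.** There are constants $c_0,c,C>0$, depending only on $\Omega$ and $k$, with the following property. Run DCGD (Center) with learning rate $0<\lambda\le c_0h^4$ from any $\theta_0$ satisfying

$$
\mathcal L_b(\theta_0)\le c_0h^3\mathcal L_r(\theta_0). \tag{5}
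$$

1. If $u^*\in H^2$, then
$$\|u_{\theta_t}-u^*\|_{H^2}\le CE_h(u^*)+Ce^{-c\lambda t}\sqrt{\mathcal L_r(\theta_0)}.$$
On the unit cube, also $\limsup_t\|u_{\theta_t}-u^*\|\le Ch^{3/2}E_h(u^*)$.
2. For all data, $\lim_{h\to0}\limsup_{t\to\infty}\|u_{\theta_t}-\tilde u\|_{H^1}=0$. Hence the method converges to $u^*$ if and only if $u^*\in H^2$.
3. If the weights are initialized independently from $N(0,h^d)$, then (5) holds with probability $1-O(h)$, simultaneously for all data in any fixed bounded set.

The initialization in part 3 gives outputs with variance of order one, so the initial boundary error is not small. The learning rate has the same order as the stability limit of gradient descent.

A concrete failure is the problem

$$
\Delta u=-1\ \text{ in }\ \Omega_L=(-1,1)^2\setminus\big([0,1)\times(-1,0]\big),\qquad u=0\ \text{ on }\partial\Omega_L . \tag{6}
$$

Its solution is not in $H^2$, as (11) below shows.

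### 5.2 Comparison with fixed weights

Let $d=2$ and $k=0$. Gradient descent on $\mathcal L_r+\omega\mathcal L_b$ with a stable learning rate converges to the unique minimizer $u_{h,\omega}\in V_h$.

**Theorem 5.2.**

1. If $\Omega$ is simply connected and $\omega>0$ is fixed, then $\|u_{h,\omega}-u^*\|\to0$ as $h\to0$, for all data.
2. On the unit square, for every $h$ and $\omega>0$, there is a solution with $\|u^*\|_{H^4}\le1$ such that, with $\bar\omega=\max(1,\omega)$,
$$\|u_{h,\omega}-u^*\|_{H^2}\ge c\,(h^4/\bar\omega)^{2/7},\qquad \|u_{h,\omega}-u^*\|\ge c\,(h^4/\bar\omega)^{4/7}.$$
3. If $\omega=\omega(h)\ge ch^{-3}$, then $u_{h,\omega}\to\tilde u$ in $H^1$ as $h\to0$.

Table 1 compares the two methods. By parts 2 and 3, a weight that depends only on $h$ cannot both attain the optimal rate on the square and solve (6). DCGD (Center) takes the first option automatically.

*Table 1. Errors after training. The rates are worst cases over $\|u^*\|_{H^4}\le1$ on the unit square.*

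| Optimizer | $H^2$ error | $L^2$ error | Limit for problem (6) |
|---|---|---|---|
| Gradient descent, any fixed weight | $\ge ch^{8/7}$ | $\ge ch^{16/7}$ | $u^*$ |
| DCGD (Center) | $\le Ch^2$ | $\le Ch^{7/2}$ | $\tilde u\ne u^*$ |

### 5.3 A failure mode of every conflict-free method

We now train all parameters of the two-layer sine network

$$
u_\theta(x)=n^{-1/2}\sum_{j=1}^ns_j\sin(w_j\cdot x+\vartheta_j),\qquad \theta=(s_j,w_j,\vartheta_j)_{j\le n},
$$

on problem (6). Initially $s_j=0$, and the $w_j$ and $\vartheta_j$ are independent and uniform on $[-K,K]^2$ and $[0,2\pi]$. The integer $K$ is the bandwidth. Let $\mathcal U$ be the closed ball of radius $R=n^{1/20}$ around $\theta_0$, and put $L=\sup_{\mathcal U}\|\nabla^2\mathcal L\|_{\rm op}$.

**Theorem 5.3.** There are absolute constants $c,C,K_0>0$ with the following property. If $K\ge K_0$ and $n\ge K^{40}$, then with probability at least $1-CK^{-1/2}$ we have $L\asymp K^2$, and both statements below hold.

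1. Gradient descent on $\mathcal L$ with learning rate $1/(2L)$ satisfies $\|u_{\theta_T}-u^*\|\le CK^{-1/12}$ at $T=K^5$.
2. Every conflict-free method with learning rates $\lambda_t\le1/(2L)$ satisfies
$$\|u_{\theta_t}-u^*\|\ge\frac c{\log^{10}(t+3)}\qquad\text{for all }t\le n^{1/10}.$$
If in addition $t\le\exp(cK^{2/7})$, then $\|u_{\theta_t}-u^*\|\ge c$.

The bound $1/(2L)$ is the one required in [2]. Gradient descent reaches a small error $\varepsilon$ with width and time polynomial in $1/\varepsilon$. A conflict-free method needs at least $\min\{n^{1/10},\exp(c\varepsilon^{-1/10})\}$ steps, whichever admissible bandwidth is chosen. We have not optimized the exponents. If only the output layer is trained, the linearization in the proof is exact, and the restriction $t\le n^{1/10}$ disappears.

## 6 Conclusion and Discussion

Avoiding gradient conflict changes the problem that a PINN solves. DCGD (Center) replaces the boundary penalty by a constraint. For regular solutions, this recovers the optimal $H^2$ rate without tuning a weight. For singular solutions, it produces a wrong answer. In the setting of Theorem 5.3, no other conflict-free choice of direction repairs this.

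Our PDE results concern linear elliptic equations, population losses, and steps without momentum or preconditioning. The experiments in [2] use sampling and Adam, which need not preserve the dual cone [17]. Theorem 5.1 uses fixed features, and Theorem 5.3 uses a wide network with zero initial output weights. It remains open whether a single natural rule can attain the optimal rate for regular solutions while allowing enough adverse training for singular ones.

## Appendix A. Proofs for Sections 3 and 4

A subscript $+$ denotes the value after one step.

**Proof of Lemma 3.1.** Smoothness and (1) give

$$
\mathcal L_+\le\mathcal L-\tfrac{\lambda_s}2|\xi_s|^2+\tfrac{L\lambda_s^2}2|\xi_s|^2\le\mathcal L-\tfrac{\lambda_s}4|\xi_s|^2,\qquad (\mathcal L_b)_+\le\mathcal L_b+\tfrac\ell{4L}\lambda_s|\xi_s|^2 .
$$

Sum over $s$. ∎

**Proof of Theorem 4.1.** If $a=b=0$, the iterate does not move. Otherwise put $q=|b|/(|a|+|b|)$. When both gradients are nonzero and form the angle $\phi$, (2) gives $|\xi|^2=\frac12(|a|+|b|)^2(1+\cos\phi)$. It follows that

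$$
\langle b,\xi\rangle=q|\xi|^2,\qquad \langle a,\xi\rangle=(1-q)|\xi|^2,\qquad |\xi|\le|a|+|b|,
$$

and that $\xi=\omega_ra+\omega_bb$ with $\omega_r,\omega_b\ge\frac12$. These facts also hold when one gradient vanishes. Since $F$ and $G$ are nonnegative and smooth, $|a|^2\le2\Lambda F$ and $|b|^2\le2\ell G$.

Put $\rho=\mu/\Lambda$ and $\eta=\epsilon^2\rho$. By (4), $\lambda\Lambda\le\epsilon/4$ and $\lambda\ell\le\epsilon\rho/4$. Smoothness gives

$$
F_+\ge F-2\lambda|\xi|^2,\qquad G_+\le G-\lambda|\xi|^2(q-\lambda\ell/2).
$$

Since $\lambda\ell/2+2\eta\le\frac38\epsilon\rho$, we obtain

$$
G_+-\eta F_+\le G-\eta F-\lambda|\xi|^2\left(q-\tfrac38\epsilon\rho\right). \tag{7}
$$

Suppose that $G\le\eta F$. We show that $G_+\le\eta F_+$.

*Case (i): $G\ge\eta F/4$.* Then $|b|^2\ge\mu\eta F/2\ge(\epsilon\rho/2)^2|a|^2$. Since $\epsilon\rho/2\le1/16$, this gives $q\ge\frac8{17}\epsilon\rho>\frac38\epsilon\rho$. The right side of (7) is therefore nonpositive.

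*Case (ii): $G<\eta F/4$.* Then $|\xi|^2\le2\Lambda F(1+\sqrt\eta/2)^2\le3\Lambda F$. The right side of (7) is at most

$$
-\tfrac34\eta F+\tfrac98\lambda\Lambda\epsilon\rho F\le\left(-\tfrac34+\tfrac9{32}\right)\eta F\le0 .
$$

Part 1 follows by induction.

For part 2, we use the path-length argument of [18]. Along the gradient flow of $G$, while $G>0$, we have $\frac{d}{d\tau}\sqrt G\le-\sqrt{\mu/2}\,|\dot\theta|$. The flow from $\theta_t$ thus converges to a zero $\theta_t'$ of $G$ with $|\theta_t'-\theta_t|\le\sqrt{2G(\theta_t)/\mu}$. Now apply part 1 and the fact that $\sqrt F$ is $\sqrt{\Lambda/2}$-Lipschitz.

For part 3, the identity $\langle a+b,\xi\rangle=|\xi|^2$ gives

$$
(F+G)_+\le F+G-\tfrac\lambda2|\xi|^2 . \tag{8}
$$

Sum (8) and use $|a+(\omega_b/\omega_r)b|\le2|\xi|$. ∎

**Proof of Proposition 4.2.** The MGDA direction $\xi$ is the point of least norm in the segment $[a,b]$. Thus $\langle a,\xi\rangle\ge|\xi|^2$ and $\langle b,\xi\rangle\ge|\xi|^2$, with equality in the first unless $\xi=b$. Both losses are nonincreasing, and $G-G_+\ge\lambda|\xi|^2/2$.

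If $\xi\ne b$, then $F-F_+\le2\lambda|\xi|^2\le4(G-G_+)$. If $\xi=b\ne0$, then $F-F_+\le\lambda|a||b|+4(G-G_+)$, where

$$
|a|\le\sqrt{2\Lambda F(\theta_0)},\qquad \lambda|b|\le\frac{2(G-G_+)}{\sqrt{2\mu G}}\le\frac{4(\sqrt G-\sqrt{G_+})}{\sqrt{2\mu}} .
$$

Summing over all steps gives

$$
F(\theta_0)-F(\theta_t)\le4G(\theta_0)+4\sqrt{\Lambda F(\theta_0)G(\theta_0)/\mu}\le5\epsilon F(\theta_0).\qquad∎
$$

## Appendix B. Proofs for Sections 5.1 and 5.2

We use the standard spline estimate [19], applied after extension to $\mathbb R^d$. For $m\in\{2,4\}$ and $z\in H^m(\Omega)$, some $y\in V_h$ satisfies

$$
\sum_{i=0}^2h^i\|z-y\|_{H^i}\le Ch^m\|z\|_{H^m}.
$$

In particular, $E_h(z)\le Ch^2\|z\|_{H^4}$, and $E_h(z)\to0$ for every $z\in H^2$. Let $Z=\{\theta:u_\theta|_{\partial\Omega}=0\}$, and let $\Pi$ be the orthogonal projection onto $Z$.

**Lemma B.1.**

(a) $\|u_\theta\|\asymp|\theta|$ and $\|u_\theta\|_{H^2}\le Ch^{-2}|\theta|$.

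(b) $\|u_\theta\|_\partial^2\asymp h^{-1}\operatorname{dist}(\theta,Z)^2$.

(c) For $z\in H^2$, there is a minimizer $z_h$ of $\|z-\cdot\|_\partial$ over $V_h$ such that $\|z-z_h\|_{H^2}+h^{-3/2}\|z-z_h\|_\partial\le CE_h(z)$. In particular, $z_h\in X$ if $z\in X$.

(d) $\|v\|_{H^2}\le C\|\mathcal Nv\|$ for $v\in X$.

*Proof.* (a) On each grid cell, the $4^d$ active features form a basis of the polynomials of degree at most three in each variable. Rescale the cell, use equivalence of norms, and sum over the cells.

(b) In one variable, exactly three B-splines are nonzero at each integer point. Their values are $1/6$, $4/6$ and $1/6$. Subtract a quarter of the middle one from each of its two neighbors. In the new basis, exactly one function is nonzero at each integer.

These triples are disjoint, and the active set of a unit interval contains each triple entirely or not at all. Taking tensor products therefore gives a change of basis in $V_h$ that is uniformly bounded and has a uniformly bounded inverse.

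On a unit face of $\partial\Omega$, the nonzero traces of the new basis form a basis of the $(d-1)$-dimensional splines on that face. The argument for (a) gives $\|u_\theta\|_\partial^2\asymp h^{-1}\sum\tilde\theta_j^2$. Here $\tilde\theta$ is the new coefficient vector, and the sum runs over the basis functions with nonzero trace. The subspace $Z$ is defined by the vanishing of exactly these coefficients, which proves (b).

(c) Let $v\in V_h$ attain $E_h(z)$. Apply the spline estimate with $m=2$ to $z-v$, and use the trace inequality $\|e\|_\partial^2\le C\|e\|\|e\|_{H^1}$. This yields $y\in V_h$ satisfying the stated bound. By (a) and (b), the best boundary approximation of $z-y$ is the trace of some $y'\in V_h$ with $\|y'\|_{H^2}\le Ch^{-3/2}\|z-y\|_\partial$. Take $z_h=y+y'$.

(d) Let $v\in V_h\cap X$ and $i\ne j$. Two integrations by parts give $\int v_{ii}v_{jj}=\int v_{ij}^2$. The boundary terms vanish because each contains a purely tangential derivative of $v$. Hence $\|D^2v\|=\|\Delta v\|$, and (c) extends this identity to $X$. Since $k^2$ is not an eigenvalue, we also have $\|v\|_{H^1}\le C\|\mathcal Nv\|$. Together these prove (d). ∎

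**Proof of Theorem 5.1.** By Lemma B.1, condition (3) holds with $\Lambda=Ch^{-4}$, $\ell=Ch^{-1}$ and $\mu=ch^{-1}$. For small $c_0$, condition (4) holds with $\epsilon=1/8$. Since $\Pi b=0$, Theorem 4.1 and its proof give

$$
G\le\min(Ch^3,\tfrac1{64})F,\qquad |\Pi a|\le2|\xi|\to0
$$

along the iterates.

*Step 1: the residual.* Let $\theta^\circ$ minimize $F$ on the affine space $\{G=0\}$, and put $F^\circ=F(\theta^\circ)$. With $D=E_h(\tilde u)+\|\mathcal N\tilde u-f\|$, Lemma B.1(c) gives $F^\circ\le CD^2$.

The point $\theta^\circ+\theta_t-\theta_t'$ lies in $\theta_t+Z$. The minimum $F_Z$ of $F$ on this affine space therefore satisfies

$$
\sqrt{F_Z}\le\sqrt{F^\circ}+\tfrac18\sqrt{F(\theta_t)}.
$$

If $F(\theta_t)\ge4F^\circ$, it follows that $F-F_Z\ge\frac{39}{64}F\ge\frac12(F+G)$ at $\theta_t$. By Lemma B.1(a,d), $F$ is $c$-strongly convex along $Z$, so $F-F_Z\le C|\Pi a|^2\le C|\xi|^2$. By (8), $F+G$ then contracts by a factor $1-c\lambda$.

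Once $F<4F^\circ$, monotonicity keeps $F+G\le5F^\circ$. Thus

$$
F(\theta_t)\le CD^2+2e^{-c\lambda t}F(\theta_0).
$$

*Step 2: the error.* Let $\theta$ be arbitrary, and let $\theta'$ be its projection onto $\{G=0\}$. Then $\|u_\theta-u_{\theta'}\|_{H^2}^2\le Ch^{-3}G(\theta)$. The function $u_{\theta'}-\tilde u_h$ belongs to $X$, so Lemma B.1(c,d) yields

$$
\|u_\theta-\tilde u\|_{H^2}+h^{-3/2}\|u_\theta-g\|_\partial\le C\left(D+\sqrt{F(\theta)+h^{-3}G(\theta)}\right). \tag{9}
$$

If $u^*\in H^2$, then $\tilde u=u^*$ and $D=E_h(u^*)$. Step 1 and (9) give the $H^2$ estimate in part 1.

On the unit cube, put $e=u_{\theta_t}-u^*$. Let $\phi,z\in X$ solve $\mathcal N\phi=e$ and $\mathcal Nz=\phi$. Sine series give $\|\phi\|_{H^2}+\|z\|_{H^4}\le C\|e\|$. By Green's formula,

$$
\begin{aligned}
\|e\|^2&=\langle\mathcal Ne,\mathcal N(z-z_h)\rangle+\langle\mathcal Ne,\mathcal Nz_h\rangle+\int_{\partial\Omega}e\,\partial_n\phi\\
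&\le C\|e\|\left(h^2\|\mathcal Ne\|+|\Pi a|+\|e\|_\partial\right).
\end{aligned}
$$

Let $t\to\infty$ and use (9). This completes part 1.

*Step 3: the limit.* Let $h\to0$. For each $h$, choose any time so large that $e^{-c\lambda t}F(\theta_0)\le1$ and $|\Pi a|\le h$, and let $u^h$ be the network at that time. By (9), $u^h$ is bounded in $H^2$ and $\|u^h-g\|_\partial\to0$. Every weak limit point $u$ therefore lies in $g+X$.

For $v\in X$, we have $v_h\in X$ and $v_h\to v$ in $H^2$. Moreover,

$$
|\langle\mathcal Nu^h-f,\mathcal Nv_h\rangle|\le C|\Pi a|\,\|v_h\|\to0 .
$$

Thus $\langle\mathcal Nu-f,\mathcal Nv\rangle=0$ for all $v\in X$, which means $u=\tilde u$. The compact embedding $H^2\subset H^1$ proves part 2.

*Step 4: the initialization.* Choose at least $ch^{-d}$ cells with pairwise disjoint sets of active features. The integrals of $|\Delta u_{\theta_0}|^2$ over these cells are independent copies of $h^{d-4}Y$. Here $Y$ has a fixed law with positive mean and finite variance. By Chebyshev's inequality, $\|\Delta u_{\theta_0}\|^2\ge ch^{-4}$ with probability $1-O(h^d)$.

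Also $\mathbb E(\|u_{\theta_0}\|^2+\|u_{\theta_0}\|_\partial^2)\le C$. For fixed $\delta>0$, this sum is therefore at most $\delta/h$ with probability $1-O(h)$. On both events and for small $h$, we get $\mathcal L_r(\theta_0)\ge ch^{-4}$ and $\mathcal L_b(\theta_0)\le2\delta/h$. A small choice of $\delta$ gives (5). ∎

**Proof of Theorem 5.2.** *Part 1.* On a Lipschitz polygon, the solution $\phi\in H_0^1$ of $\Delta\phi=e$ satisfies $\|\phi\|_{H^s}\le C\|e\|$ for some $s>3/2$ [12]. Hence $\|\partial_n\phi\|_\partial\le C\|e\|$. Green's formula with $e=v-u^*$ gives

$$
\|v-u^*\|\le C\left(\|\Delta v-f\|+\|v-g\|_\partial\right)\qquad(v\in H^2). \tag{10}
$$

It remains to show that the minimal loss tends to zero. Every polynomial is the Laplacian of a polynomial, so there is a polynomial $P$ with $\|\Delta P-f\|$ as small as we like. By the Walsh–Lebesgue theorem [20], harmonic polynomials are uniformly dense in the continuous functions on a Jordan curve. Add to $P$ a harmonic polynomial that is close to $g-P$ on $\partial\Omega$. Then approximate the sum in $H^2$ by elements of $V_h$.

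*Part 2.* Write $\mathcal D=\partial_x^2\partial_y^2$. For $v\in V_h$, the distribution $\mathcal Dv$ is a continuous function. On each cell $\partial_x^4v=0$, so $\mathcal Dv=\partial_x^2\Delta v$ there. Equivalence of norms on each cell gives $\|\mathcal Dv\|\le Ch^{-2}\|\Delta v\|$.

Take the harmonic solution $u^*=e^{-\kappa y}\sin\kappa x$ with $\kappa=A(\bar\omega h^{-4})^{1/7}$, where $A$ is a large constant. Comparison with the zero network gives $\|\Delta u_{h,\omega}\|\le C\sqrt{\bar\omega}$. Hence $\|\mathcal Du_{h,\omega}\|\le C(\kappa/A)^{7/2}$.

Fix a nonzero function $\zeta\ge0$ in $C_c^\infty(0,1)$, and put $\chi=\zeta(x)\zeta(\kappa y)\sin\kappa x$. For large $\kappa$,

$$
\langle u^*,\chi\rangle\ge c/\kappa,\qquad \|\chi\|\le C\kappa^{-1/2},\qquad \|\partial_y^2\chi\|\le C\kappa^{3/2},\qquad \|\mathcal D\chi\|\le C\kappa^{7/2}.
$$

Since $\mathcal Du^*=-\kappa^4u^*$, the error $e=u_{h,\omega}-u^*$ satisfies

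$$
|\langle\mathcal De,\chi\rangle|\ge(c-CA^{-7/2})\kappa^3\ge c'\kappa^3 .
$$

This pairing equals both $\langle\partial_x^2e,\partial_y^2\chi\rangle$ and $\langle e,\mathcal D\chi\rangle$. Thus $\|e\|_{H^2}\ge c\kappa^{3/2}$ and $\|e\|\ge c\kappa^{-1/2}$. The minimizer depends linearly on the data, so we may divide by $\|u^*\|_{H^4}\le C\kappa^{7/2}$. This gives the lower bounds $c\kappa^{-2}$ and $c\kappa^{-4}$.

*Part 3.* The minimizer satisfies $F+\omega G\le F^\circ\le CD^2$ and $\Pi a=0$. Inequality (9) and Step 3 of the preceding proof apply. ∎

## Appendix C. Proofs for Section 5.3

Here $\Omega=\Omega_L$, and $u^*$ solves (6). We use polar coordinates $(r,\varphi)$ with $0<\varphi<3\pi/2$. The constant $K_0$ is increased whenever necessary.

By the maximum principle, $u^*$ is bounded and nonnegative. For $0<r<1$, put

$$
U(r)=\int_0^{3\pi/2}u^*(r,\varphi)\sin(2\varphi/3)\,d\varphi .
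$$

Integrating the equation gives $U''+U'/r-\frac49U/r^2=-3$. Since $U$ is bounded and nonnegative,

$$
U(r)=c_1r^{2/3}-\tfrac{27}{32}r^2\qquad\text{with }c_1>0. \tag{11}
$$

Functions in $H^2\cap H_0^1$ are $O(r^{3/4})$ by Sobolev embedding. Hence $u^*\notin H^2$.

**Lemma C.1.** Let $v\in C^\infty(\mathbb R^2)$ satisfy $\|\Delta v+1\|\le2$. On the two edges that meet at the origin, let $M_0$ bound $|v|$ and let $M_1$ bound the absolute value of its tangential derivative. Then

$$
\|v-u^*\|\ge c-C\left(M_0+M_0^{1/3}M_1^{2/3}\right).
$$

*Proof.* We use the dual singular function $\psi=\chi(r)r^{-2/3}\sin(2\varphi/3)$, where $\chi$ is a smooth cutoff supported in $[0,1)$ and equal to one near zero. Then $\psi\in L^2$, and its pointwise Laplacian is bounded. Define

$$
S(v)=\int_\Omega(\psi\Delta v-v\Delta\psi).
$$

Apply Green's formula outside the disc of radius $\delta$. For $u^*$, only the circular arc contributes. By (11),

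$$
S(u^*)=-\lim_{\delta\to0}\left(\delta^{1/3}U'(\delta)+\tfrac23\delta^{-2/3}U(\delta)\right)=-\tfrac43c_1 .
$$

For $v-v(0)$, the arc contributes $O(\delta^{1/3})$. On the edges, $\psi=0$ and $|\partial_n\psi|\le Cr^{-5/3}$. Therefore

$$
|S(v)|\le CM_0+C\int_0^1r^{-5/3}\min(2M_0,M_1r)\,dr\le C\left(M_0+M_0^{1/3}M_1^{2/3}\right).
$$

Fix $\psi_0\in C_c^\infty(\Omega)$ with $\|\psi-\psi_0\|\le c_1/6$. Then

$$
|S(v)-S(u^*)|=\left|\int(\psi-\psi_0)(\Delta v+1)+\int(v-u^*)(\Delta\psi_0-\Delta\psi)\right|\le\frac{c_1}3+C\|v-u^*\| .
$$

Combining the last three displays proves the lemma. ∎

**Lemma C.2.** Fix $A>0$, and let $t\ge0$. Let $v$ be a finite sum of sinusoids with frequencies of norm at most $2K$, whose absolute amplitudes sum to at most $1+t$. Suppose that $\|\Delta v+1\|\le2$ and $\|v\|_\partial\le AK^{-3/2}$. Then $\|v-u^*\|\ge c/\log^{10}(t+3)$ for $K\ge K_0$. If also $t\le\exp(cK^{2/7})$, then $\|v-u^*\|\ge c$. The constants depend only on $A$.

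*Proof.* Put $M=1+t$ and $m=\lceil\log(K^3M)\rceil$. Along every line, the $j$th derivative of $v$ is bounded by $M(2K)^j$. Let $c_2$ be a small constant.

*Case (i): $t\le\exp(c_2K^{2/7})$.* Then $m\le2c_2K^{2/7}$. Let $I$ be any interval of length $m/(20K)\le1$ in one of the two edges at the origin. Let $P$ be the Taylor polynomial of $v|_I$ of degree $m$ at an endpoint. Since $(m/10)^m/m!\le e^{-m}$, we have $|v-P|\le K^{-3}$ and $|v'-P'|\le2K^{-2}$ on $I$. In particular, $\|P\|_{L^2(I)}\le CK^{-3/2}$.

The Nikolskii and Markov inequalities [21] state that

$$
\sup_I|P|\le(m+1)|I|^{-1/2}\|P\|_{L^2(I)},\qquad \sup_I|P'|\le2m^2|I|^{-1}\sup_I|P| .
$$

We may thus take $M_0=Cm^{1/2}/K$ and $M_1=Cm^{3/2}$. Lemma C.1 gives $\|v-u^*\|\ge c-Cm^{7/6}K^{-1/3}$. This is at least $c/2$ if $c_2$ is small.

*Case (ii): $t>\exp(c_2K^{2/7})$.* Then $K\le C\log^{7/2}t$ and $m\le C\log t$. Define $V$ from $v$ as $U$ was defined from $u^*$, and put $\delta=1/(20K)$. On $[0,\delta]$, the function $V$ differs from its Taylor polynomial of degree $m$ by at most $CM10^{-m}\le C/t$.

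By the Müntz distance formula [21], the distance from $r^{2/3}$ to the polynomials of degree at most $m$ in $L^2((0,\delta),r\,dr)$ is

$$
\delta^{5/3}\sqrt{\frac3{10}}\ \prod_{i=0}^m\frac{|i-2/3|}{i+8/3}\ \ge\ c\,(Km^2)^{-5/3}.
$$

In the same norm, $V-U$ is bounded by $C\|v-u^*\|$. Since $m\ge2$, (11) gives $\|v-u^*\|\ge c(\log t)^{-55/6}-C/t$. The claim follows because $t$ is large and $55/6<10$. ∎

Let $v_\theta$ be the network with the output weights of $\theta$ and the initial hidden weights. Since the initial output weights vanish, $v_\theta$ is the linearization of $u_\theta$ at $\theta_0$.

**Lemma C.3.** With probability at least $1-C/K$, we have $L\asymp K^2$, and throughout $\mathcal U$,

$$
\|u_\theta-v_\theta\|_{C^2(\bar\Omega)}\le CR^{-5},\qquad \nabla^2\mathcal L\succeq-CR^{-5}I,\qquad \|\nabla^2\mathcal L_b\|_{\rm op}\le\frac CK,\qquad |\nabla\mathcal L|\le CK\sqrt{\mathcal L}.
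$$

*Proof.* Note that $R\ge K^2$. On $\mathcal U$, we have $|s_j|+|w_j|\le CR$. The second derivative in $\theta$ is block diagonal over the neurons, so

$$
\|D^2u_\theta[\xi,\xi]\|_{C^2}\le Cn^{-1/2}R^3|\xi|^2=CR^{-7}|\xi|^2 .
$$

As a map into $C^2(\bar\Omega)$, $Du_\theta$ has norm at most $CK^2\le CR$ at $\theta_0$ and varies by at most $CR^{-6}$ on $\mathcal U$. This gives the first claim, and also $\|u_\theta\|_{C^2}\le CR^2$.

Let $J_r$ and $J_b$ be the derivatives at $\theta_0$ of $\theta\mapsto\Delta u_\theta\in L^2(\Omega)$ and $\theta\mapsto u_\theta\in L^2(\partial\Omega)$. By the preceding bounds, $\nabla^2\mathcal L_r$ and $\nabla^2\mathcal L_b$ differ from $J_r^*J_r$ and $J_b^*J_b$ by at most $CR^{-5}$ on $\mathcal U$. It now suffices to prove that $\|J_r\|_{\rm op}^2\asymp K^2$ and $\|J_b\|_{\rm op}^2\le C/K$.

Put $Q=[-K,K]^2$. Averaging over the phases gives, for complex-valued $\psi$,

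$$
\langle\psi,\mathbb EJ_rJ_r^*\psi\rangle=\frac1{8K^2}\int_Q|w|^4\Big|\int_\Omega\psi e^{-iw\cdot x}\Big|^2dw,
$$

$$
\langle\psi,\mathbb EJ_bJ_b^*\psi\rangle=\frac1{8K^2}\int_Q\Big|\int_{\partial\Omega}\psi e^{-iw\cdot x}\Big|^2dw .
$$

By Plancherel's theorem, the first expression is at most $CK^2\|\psi\|^2$. It is at least $cK^2$ for $\psi=e^{iKx_1/2}$. The one-dimensional Plancherel theorem on each edge bounds the second expression by $CK^{-1}\|\psi\|_\partial^2$.

Both $J_rJ_r^*$ and $J_bJ_b^*$ are averages of $n$ independent rank-one operators of norm at most $CK^4$. Their mean squared Hilbert–Schmidt deviations are thus at most $CK^8/n$. With probability at least $1-C/K$, both deviations are below $K^{-2}$. ∎

**Lemma C.4.** With probability at least $1-CK^{-1/2}$, there is $\bar\theta\in\mathcal U$ with $|\bar\theta-\theta_0|^2\le K^{5/2}$ and $\mathcal L(\bar\theta)\le CK^{-1/6}$.

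*Proof.* Let $\Phi=r^{2/3}\sin(2\varphi/3)$. The corner expansion [12] gives $u^*-\gamma\Phi\in H^{9/4}(\Omega)$ for some constant $\gamma$. Indeed, the next singular exponent is $4/3$, and $9/4<1+4/3$.

Put $\Phi_\tau(x)=\Phi(x+\tau(-1,1))$. This function is harmonic near $\bar\Omega$, and $|x+\tau(-1,1)|\ge\tau$ for $x\in\bar\Omega$. The bounds $|D^j\Phi|\le Cr^{2/3-j}$ give

$$
\sup_{\Omega}|\Phi_\tau-\Phi|\le C\tau^{2/3},\qquad \|\Phi_\tau\|_{H^3(\Omega)}\le C\tau^{-4/3}.
$$

Take $\tau=K^{-1/8}$ and $y=u^*+\gamma(\Phi_\tau-\Phi)$. Then

$$
\Delta y=-1,\qquad \|y\|_\partial\le CK^{-1/12},\qquad \|y\|\le C,\qquad \|y\|_{H^{9/4}}\le CK^{1/6}.
$$

Extend $y$ to $\mathbb R^2$ by an operator that is bounded on both $L^2$ and $H^{9/4}$. Restrict its Fourier transform to $Q$, and call the result $z$. Then $\|z\|_{L^2(\mathbb R^2)}\le C$ and $\|z-y\|_{H^2}\le CK^{-1/4+1/6}=CK^{-1/12}$.

Fourier inversion gives $z(x)=\mathbb E[\sigma(w,\vartheta)\sin(w\cdot x+\vartheta)]$, where

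$$
\sigma(w,\vartheta)=\frac{2K^2}{\pi^2}|\hat z(w)|\sin\big(\vartheta-\arg\hat z(w)\big),\qquad \mathbb E\sigma^2\le CK^2 .
$$

Let $\bar\theta$ have the initial hidden weights and the output weights $s_j=n^{-1/2}\sigma(w_j,\vartheta_j)$. Then $\mathbb E|\bar\theta-\theta_0|^2\le CK^2$ and $\mathbb E\|u_{\bar\theta}-z\|_{H^2(\Omega)}^2\le CK^6/n$. Markov's inequality completes the proof. ∎

**Proof of Theorem 5.3.** We work on the events of Lemmas C.3 and C.4. Note that $\mathcal L(\theta_0)=3/2$ and $\mathcal L_b(\theta_0)=0$.

Gradient descent and all conflict-free methods satisfy the third condition in (1). While the iterates remain in $\mathcal U$, Lemma 3.1 and the Cauchy–Schwarz inequality give

$$
|\theta_t-\theta_0|^2\le\Big(\sum_{s<t}\lambda_s\Big)\Big(\sum_{s<t}\lambda_s|\xi_s|^2\Big)\le\frac{3t}L\le\frac{Ct}{K^2}. \tag{12}
$$

For $t\le KR^2$, the right side is at most $R^2/4$. The next step has length at most $|\nabla\mathcal L|/L\le C/K$. By induction, the iterates remain in $\mathcal U$ for all $t\le KR^2$. This range includes both $K^5$ and $n^{1/10}=R^2$.

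*Part 1.* The lower bound on the Hessian gives $\mathcal L(\theta_t)\le\mathcal L(\bar\theta)+\langle\nabla\mathcal L(\theta_t),\theta_t-\bar\theta\rangle+CR^{-3}$. Combining this with the descent inequality, we obtain

$$
\mathcal L(\theta_{t+1})\le\mathcal L(\bar\theta)+CR^{-3}+\frac{|\theta_t-\bar\theta|^2-|\theta_{t+1}-\bar\theta|^2}{2\lambda}.
$$

Sum over $t<T=K^5$ and use the monotonicity of the loss. This gives

$$
\mathcal L(\theta_T)\le CK^{-1/6}+CR^{-3}+LK^{5/2}/T\le CK^{-1/6}.
$$

Inequality (10) proves part 1.

*Part 2.* Let $t\le R^2$. Lemmas 3.1 and C.3 give $\mathcal L_b(\theta_t)\le CK^{-3}$ and $\|\Delta u_{\theta_t}+1\|\le\sqrt3$. The linearization $v=v_{\theta_t}$ therefore satisfies $\|v\|_\partial\le CK^{-3/2}$ and $\|\Delta v+1\|\le2$. Its frequencies have norm at most $2K$. By (12), its absolute amplitudes sum to at most $|\theta_t-\theta_0|\le1+t$.

Lemma C.2 now gives both lower bounds for $v$. Since

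$$
\|u_{\theta_t}-v\|\le CR^{-5}\le CK^{-2}(t+3)^{-2},
$$

they also hold for $u_{\theta_t}$, with a smaller constant. ∎
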